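# The Storage Cost of Clustering from a Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifying or quantizing a Gram matrix saves storage in spectral clustering, at the price of a higher phase transition. Consider $n$ points from a two-class Gaussian mixture in dimension $p\sim cn$. The analysis of Liao, Couillet and Mahoney implies that an entry-wise rule storing $\delta n^2$ bits needs a signal-to-noise ratio (SNR) of order $\sqrt{c/\delta}$. Here, we determine how far this can be improved by any procedure that, like theirs, evaluates each inner product at most once. For $c>1$, the optimal SNR is of order $\sqrt c\,\log^{1/4}(1/\delta)$. The lower bound allows adaptively chosen entries, exact real values and unlimited computation. In particular, no fixed SNR permits clustering with $o(n^2)$ bits. When the entries arrive in random order, the optimal exponent $1/4$ becomes $1/2$.

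## 1 Introduction

Many clustering methods see the data $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ only through the Gram matrix $X^{\sf T}X$, which is expensive to keep. A standard remedy is to evaluate each inner product once and store a sparsified or quantized version of it [2, 3].

Liao, Couillet and Mahoney [1] analyzed this remedy precisely for a two-class mixture. They located the phase transition of spectral clustering under a general entry-wise rule, and tuned their rules to a given storage budget. Their formula implies that the required SNR grows polynomially as the stored fraction shrinks. It leaves open whether this price comes from the budget or from the entry-wise form of the rule.

Earlier work on memory-limited spectral methods mostly treats streams of whole vectors. Mitliagkas, Caramanis and Jain [4] analyzed a block power method in that setting. Price and Xun [5] proved worst-case quadratic lower bounds at a constant spectral ratio, for mergeable summaries and for high accuracy. Memory–sample trade-offs for planted models appear in [6, 7, 8], and Kapralov and Krachun [9] proved a linear lower bound for Max-Cut in edge streams. These results do not cover a kernel method, whose entries are dependent and can be chosen by the algorithm.

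Here, we keep the resources of [1], one evaluation per entry and a fixed number of stored bits, and optimize over all procedures. The paper makes three contributions.

1. For $p/n\to c>1$ and SNR $\rho$, every procedure that clusters to a given nontrivial accuracy needs $n^2e^{-O(1+\rho^4/c^2)}$ bits, even if it chooses entries adaptively (Theorem 1).
2. At large SNR, an explicit procedure with a fixed order of evaluation succeeds with $n^2e^{-\Omega(\rho^4/c^2)}$ bits (Theorem 2). This is exponentially less than entry-wise spectral clustering needs.
3. The order matters. In random order, the optimal storage is $n^2e^{-\Theta(\rho^2/c)}$ (Theorems 1 and 2).

## 2 System model and preliminaries

**Basic setup.** We use the balanced Gaussian case of the model of [1]:
$$x_i=v_i\mu+z_i,\qquad v_i\sim{\rm Unif}\{\pm1\},\qquad z_i\sim\mathcal N(0,I_p),$$
with all $v_i,z_i$ independent and $p/n\to c\in(0,\infty)$. The SNR $\rho=\|\mu\|^2$ may be fixed, or may grow subject to $\rho\le\log n$. We write
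$$W=X^{\sf T}X,\qquad \lambda=\rho^2/c .$$
An estimate $\hat v\in\{\pm1\}^n$ has misclassification rate $\frac12(1-|\hat v^{\sf T}v|/n)$.

**Read-once procedures.** A *procedure with storage $S$* keeps a state in $\{0,1\}^S$. At each step, using its state and the step number, it either stops and outputs $\hat v$, or selects a pair $\{i,j\}$ with $i\ne j$. In the second case it receives the real number $W_{ij}$ and updates its state. On no input does it select the same pair twice.

The selection, update and output maps are arbitrary measurable functions. They may depend on $n,p,\rho$ and on an independent random seed, which is not charged to storage. In a *random-order procedure*, the pairs follow a uniformly random permutation contained in the seed.

Storing a quantized kernel matrix and then clustering it by any method is such a procedure. Some limit on re-evaluation is necessary, since otherwise power iteration runs in nearly linear storage.

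**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Entropy $H$, mutual information $I$ and divergence $\rm KL$ are in nats. The letter $C$ denotes constants that may change from line to line, and "w.h.p." means with probability tending to one.

## 3 Main technical results

Our main result bounds the correlation with the labels that a given storage allows. Appendix A.3 contains its proof.

**Theorem 1 (Storage lower bound).** *Let $c>1$. There is a constant $C$, depending only on $c$ and bounded over $c\ge2$, such that every procedure with storage $S\ge n\log n$ satisfies*
$$\frac{\mathbb E|\hat v^{\sf T}v|}{n}\le e^{C(1+\lambda^2)}\Big(\frac S{n^2}\Big)^{1/360}+o(1).$$
*For random-order procedures, the same holds with $\lambda$ in place of $\lambda^2$.*

Thus at any fixed SNR, however far above the classical threshold $\sqrt c$, a procedure with $o(n^2)$ bits is asymptotically no better than guessing.

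**An information potential.** The core of the argument concerns entries with independent noise. Let $\beta_{ij}=\beta_{ji}$ be known reals with $\beta_{ij}^2=b_ib_j$. Suppose that selecting $e=\{i,j\}$ returns
$$Y_e=\beta_ev_iv_j+G_e,\qquad G_e\ \text{i.i.d.}\ \mathcal N(0,1).\tag{1}$$

**Proposition 1 (Independent noise).** *Let $\Lambda\ge1$, $0<b_i\le n^{-1/3}$ and $n\sum_ib_i^4\le\Lambda^2$. Under (1), every procedure with storage $S\ge n\log n$ satisfies*
$$\mathbb E|\hat v^{\sf T}v|/n\le e^{C\Lambda^2}(S/n^2)^{1/360},$$
*with $C$ absolute. In random order, the bound is $e^{C\Lambda}(S/n^2)^{1/360}+o(1)$.*

Mutual information alone is a poor measure of progress here. Reading the full rows of a few well-classified points can multiply it by a factor of order $\Lambda$. For an observation $\mathcal F$ with $m=\mathbb E[v\mid\mathcal F]$, we instead track
$$\Psi(\mathcal F)=I(v;\mathcal F)-\tfrac12\mathbb E\|m\|^2 .$$
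The labels are independent, so $I(v;\mathcal F)\ge\sum_iI(v_i;\mathcal F)$. Also $I(v_i;\mathcal F)=\mathbb E\sum_{l\ge1}m_i^{2l}/(2l(2l-1))$. Hence
$$\Psi(\mathcal F)\ge\tfrac1{12}\,\mathbb E\sum_im_i^4.\tag{2}$$

Appendix A.1 shows that, when storage is small, the two terms of $\Psi$ grow together up to a quartic remainder. Inequality (2) then controls this remainder.

The proof borrows four devices:

- cutting a stream into individually uninformative parts, as in [9];
- revealing random labels to remove correlations [10];
- using many replicas to obtain the Thouless–Anderson–Palmer correction, as in [11];
- the Gaussian perturbation method for bilinear forms [12].

**Independent noise inside the Gram matrix.** The entries of $W$ are dependent, and a Wishart matrix is close to a Gaussian one only when $p\gg n^3$ [13]. We need only that some of the noise is independent. Let $G$ be symmetric with independent centered Gaussian entries, of variance $1$ off the diagonal and $2$ on it.

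**Lemma 1.** *Let $p/n\to c>1$, and let $W_0$ be an $n\times n$ Wishart matrix with $p-1$ degrees of freedom. Put $\sigma=\sigma_0(1-c^{-1/2})^2$ for a small absolute constant $\sigma_0>0$. There is a random symmetric matrix $M$, independent of $G$, such that the total variation distance between $W_0$ and $M+\sigma\sqrt p\,G$ tends to zero.*

Appendix A.2 proves this auxiliary fact. Its analogue for limiting spectra, a semicircular factor of the Marčenko–Pastur law, appears in [14].

## 4 Clustering performance under a storage budget

### 4.1 A matching procedure

The lower bound is attained by adapting the block power method of [4], together with the unbiased rounding of [2]. We split the points into about $\lambda$ groups and follow an Euler circuit through all pairs of groups. This yields about $\lambda^2$ power iterations without reading any entry twice. Appendix A.4 gives the details.

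**Theorem 2 (Storage upper bound).** *For each $\alpha\in(0,1/2)$ there is $C_\alpha$ with the following property. Let $c>0$ and $\min(\rho,\lambda)\ge C_\alpha$. Then a polynomial-time procedure with a fixed order and storage*
$$S\le n^2e^{-\lambda^2/C_\alpha}+n\log^6n$$
*has misclassification rate at most $\alpha$ w.h.p. In random order, the same holds with $\lambda$ in place of $\lambda^2$.*

### 4.2 Comparison to entry-wise sparsification and quantization

Solving the bounds of Theorems 1 and 2 for $\rho$ gives the optimal trade-off.

**Corollary 1 (Optimal SNR).** *Fix $c>1$ and $\alpha\in(0,1/2)$. As $\delta\to0$, the least SNR at which storage $\delta n^2$ allows misclassification rate $\alpha$ w.h.p. is*
$$\Theta\big(\sqrt c\,\log^{1/4}(1/\delta)\big)\ \text{ over all procedures},\qquad \Theta\big(\sqrt c\,\log^{1/2}(1/\delta)\big)\ \text{ in random order}.$$
*For $c\ge2$, the implied constants depend only on $\alpha$.*

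In the same way, nearly linear storage becomes sufficient at an SNR of order $\log^{1/4}n$.

We now compare with [1]. Let $\xi\sim\mathcal N(0,1)$, let $f$ be an odd entry-wise rule, and put $a_1=\mathbb E[\xi f(\xi)]>0$ and $\nu=\mathbb E f(\xi)^2$. According to [1, Corollary 2], the top eigenvector is informative exactly when $\rho>\gamma$. Here $\gamma\le\sqrt{c\nu}/a_1$ is the largest root of
$$F(x)=x^2(1+x)^2-(c\nu/a_1^2)x^2-c(2x+1).$$
For $c>1$, the polynomial $F$ is negative at $\sqrt{c\nu}/a_1-1$, so $\gamma$ exceeds this value.

Coding the entries at their entropy within $\delta n^2$ bits allows $2\delta$ bits per entry. The Gaussian rate–distortion bound gives $1-a_1^2/\nu\ge2^{-4\delta}$, and hence
$$\gamma\ge\sqrt{c/(3\delta)}-1 .$$
The binarization rule of [1] with a large threshold $s$ attains this order, because both its entropy and its ratio $a_1^2/\nu$ are of order $s^2\,{\rm erfc}(s)$.

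| Method with $\delta n^2$ bits | Order of the required SNR |
|---|---|
| Best entry-wise rule, then top eigenvector [1] | $\sqrt c\;\delta^{-1/2}$ |
| Best procedure in random order | $\sqrt c\,\log^{1/2}(1/\delta)$ |
| Best procedure in a fixed or adaptive order | $\sqrt c\,\log^{1/4}(1/\delta)$ |

## 5 Concluding remarks

The storage used by sparse quantized spectral clustering can be reduced exponentially without evaluating any entry twice. It nevertheless remains quadratic at every fixed SNR. Adaptivity can change only the constant in the exponent.

The constants in our two bounds are far apart, and the construction is meant for large $\lambda$. The lower bound assumes Gaussian noise, balanced classes and $c>1$. The last condition enters only through Lemma 1, and the case $c\le1$ remains open. So does the case in which each entry may be evaluated a bounded number of times.

## A Proofs and related discussions

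### A.1 Proof of Proposition 1

Fix the seed and put $\epsilon=(S/n^2)^{1/90}$. The claim is trivial unless $\epsilon\le1/(C_1\Lambda)$ for a large absolute constant $C_1$. We therefore assume
$$n^{-1/90}\le\epsilon\le1/(C_1\Lambda).$$
Cauchy–Schwarz gives $\sum_ib_i^2\le\Lambda$ and $\|b\|_1^2\le n\Lambda$. Summing over all pairs,
$$\sum_e\beta_e^2\le n\Lambda,\qquad \sum_e\beta_e^4\le\Lambda^2 .$$
No pair is selected twice, so each new noise variable $G_e$ is standard Gaussian and independent of $v$ and of the past.

**Windows and stages.** We cut the run into *windows*, and gather these into $L$ consecutive *stages*. For a stage, let $B$ be the symmetric matrix with entries $\beta_e^2$ on the pairs selected in it and zeros elsewhere. With $\omega=\epsilon^{24}$, we arrange that

- every window has $\sum\beta_e^4\le2\omega$;
- every stage has a fixed number $J\le\epsilon^{-27}$ of windows, some possibly empty;
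- every stage has $\|B\|\le1/120$.

For a general procedure, close a window as soon as its sum of $\beta_e^4$ reaches $\omega$, and take $J=\lfloor1/(240^2\omega)\rfloor$. Then $\|B\|^2\le\|B\|_F^2\le4\omega J\le120^{-2}$. At most $1+\Lambda^2/\omega$ windows are nonempty, so $L\le C\Lambda^2$ stages suffice.

In random order, cut the stream into $L=\lceil240\Lambda\rceil$ stages of nearly equal length, and cut each stage into windows in the same way. The Schur test with the vector $b$ gives
$$\|B\|\le\max_i\sum_{j:B_{ij}\ne0}b_j^2 .$$
Each sum has mean at most $1/240+o(1)$ and terms at most $n^{-2/3}$. By the Chernoff bound for sampling without replacement, $\|B\|\le1/120$ in all stages w.h.p. We fix such an order. The remaining orders contribute the $o(1)$ term.

**Records.** We maintain an increasing record, which the procedure does not see. Set
$$r=\lceil\epsilon^{30}n\rceil,\qquad k=\lceil\epsilon^{60}n\rceil .$$
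Consider one window, and let $\mathcal F^-$ be the record before it.

First draw $r'$ uniformly from $\{0,\dots,r-1\}$, and draw $r'$ independent indices with law $b/\|b\|_1$. Add these indices and their labels to $\mathcal F^-$, obtaining $\mathcal F$. This raises the information by at most $r\log2$ and cannot lower the expected squared posterior mean. Hence $\Psi(\mathcal F)\le\Psi(\mathcal F^-)+r$.

Next run the window. Let $E$ be its set of pairs, and let $\mathcal T$ be the list of pairs and answers. Define
$$\bar m=\mathbb E[v\mid\mathcal F],\qquad m=\mathbb E[v\mid\mathcal F,\mathcal T],\qquad \Delta=m-\bar m,$$
$$\Sigma_{ij}={\rm Cov}(v_i,v_j\mid\mathcal F,\mathcal T),\qquad a=\sum_{e\in E}\beta_e^2 .$$

Finally, round $m$ to a vector $\hat m$ on the grid $n^{-3}\mathbb Z$. Add $\hat m$, the new state and the step number to $\mathcal F$, obtaining $\mathcal F'$. Then $\mathcal F'$ is a function of $(\mathcal F,\mathcal T)$, and $H(\mathcal F'\mid\mathcal F)\le CS$.

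**Lemma 2 (Small correlations).** *Summing over all pairs, $\sum_e\beta_e^2\,\mathbb E\Sigma_e^2\le n\Lambda/r$.*

*Proof.* The new indices are independent of $(v,\mathcal F^-,\mathcal T)$. The chain rule along $r$ such indices gives, for each $j$,
$$\sum_i\frac{b_i}{\|b\|_1}I(v_i;v_j\mid\mathcal F,\mathcal T)\le\frac{\log2}r .$$
Pinsker's inequality gives $\mathbb E\Sigma_{ij}^2\le2I(v_i;v_j\mid\mathcal F,\mathcal T)$. Multiply by $b_j\|b\|_1$ and sum over $j$, noting that each pair is counted twice. ∎

The next two lemmas bound, from opposite sides, the quantity
$$\Xi=\mathbb E\sum_{e=\{i,j\}\in E}\Big[\beta_eG_em_im_j-\tfrac12\beta_e^2(m_i^2+m_j^2)\Big].$$

**Lemma 3 (Information in a short record).**
$$I(v;\mathcal F'\mid\mathcal F)\le\Xi+\mathbb E\sum_{E}\beta_e^2\big(3m_i^2m_j^2+2k\Sigma_e^2\big)+\frac{C(S+n\Lambda)}k+C.$$

*Proof.* Given $\mathcal F$, let $P_0$ be the law that $\mathcal T$ would have if all answers were standard Gaussian. The chain rule for divergence gives
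$$I(v;\mathcal T\mid\mathcal F)+\mathbb E\,{\rm KL}(P_{\mathcal T\mid\mathcal F}\,\|\,P_0)=\tfrac12\mathbb Ea .$$
In particular, $I(v;\mathcal T\mid\mathcal F')\le\frac12\mathbb Ea-I(v;\mathcal F'\mid\mathcal F)$.

Draw $v^1,\dots,v^k$ independently from the posterior given $(\mathcal F,\mathcal T)$, and put $U=(\mathcal F',v^1,\dots,v^k)$. By conditional independence, $I(v^1,\dots,v^k;\mathcal T\mid\mathcal F')\le kI(v;\mathcal T\mid\mathcal F')$. Therefore
$$\mathbb E\,{\rm KL}(P_{\mathcal T\mid U}\,\|\,P_0)\le n\Lambda+CS+k\big(\tfrac12\mathbb Ea-I(v;\mathcal F'\mid\mathcal F)\big).\tag{3}$$

For any fixed array $(t_e)$, the variable $\exp\sum_E(t_eY_e-t_e^2/2)$ has mean one under $P_0$. This holds although $E$ is adaptive, because the variable is a stopped exponential martingale. By the Donsker–Varadhan inequality, the left side of (3) is at least $\mathbb E\sum_E(t_eY_e-t_e^2/2)$ whenever $t$ is a bounded function of $U$. Take
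$$t_e=\beta_e\sum_{l=1}^k(v_i^l-\hat m_i)(v_j^l-\hat m_j).$$
Replacing $\hat m$ by $m$ changes each $t_e$ by at most $4kn^{-3}$. It thus changes the last expectation by at most $Ck$.

With $m$ in place of $\hat m$, use $(v_i-m_i)^2=1-m_i^2-2m_i(v_i-m_i)$. The first two moments of $t_e$ given $(\mathcal F,\mathcal T)$ are then $k\beta_e\Sigma_e$ and
$$k\beta_e^2\big[(1-m_i^2)(1-m_j^2)+4m_im_j\Sigma_e+(k-1)\Sigma_e^2\big].$$
Moreover, $\mathbb E[v_iv_j\mid\mathcal F,\mathcal T]=m_im_j+\Sigma_e$ and $\mathbb E\sum_E\beta_eY_ev_iv_j=\mathbb Ea$. With (1), these give
$$\mathbb E\sum_E\beta_eY_e\Sigma_e=\mathbb Ea-\mathbb E\sum_E\big[\beta_eG_em_im_j+\beta_e^2m_im_j(m_im_j+\Sigma_e)\big].$$

Substitute into (3) and divide by $k$. The terms $\mathbb Ea$ cancel, leaving
$$I(v;\mathcal F'\mid\mathcal F)\le\Xi+\mathbb E\sum_E\beta_e^2\Big[\tfrac32m_i^2m_j^2+3m_im_j\Sigma_e+\tfrac{k-1}2\Sigma_e^2\Big]+\frac{C(S+n\Lambda)}k+C .$$
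Finish with $2m_im_j\Sigma_e\le m_i^2m_j^2+\Sigma_e^2$. ∎

**Lemma 4 (Correlation with the noise).**
$$\Xi\le\tfrac12\mathbb E\|\Delta\|^2+C\epsilon\,\mathbb E(\|\Delta\|^2+a)+1 .$$

*Proof.* Before each answer is seen, we assign the selected pair to one endpoint, its *owner*. The *load* $\ell_j$ is the sum of $\beta_e^2$ over the pairs of this window owned by $j$. Choose an endpoint of load below $\epsilon^3/3$ if there is one. Otherwise choose the endpoint with the smaller $b$.

Since $a\le n\sqrt\omega$, the set $\mathcal H$ of points whose load reaches $\epsilon^3/3$ has size at most $3\epsilon^9n$. The second rule adds to any load at most
$$\sum_{i\in\mathcal H}b_i^2\le\Lambda\sqrt{|\mathcal H|/n}\le\epsilon^3/3 .$$
A single pair adds at most $n^{-2/3}\le\epsilon^3/3$. Hence $\ell_j\le\epsilon^3$ for all $j$.

From now on, $j$ denotes the owner of $e=\{i,j\}$. Set $N_{ji}=\beta_eG_e$ for $e\in E$, with all other entries of $N$ zero. Put $h=N^{\sf T}\bar m$ and $z=N^{\sf T}h$. Then
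$$\sum_E\beta_eG_em_im_j=\bar m^{\sf T}N\bar m+\Delta^{\sf T}(h+Nm).$$
The first term has mean zero, and the second is at most
$$\tfrac12\|\Delta\|^2+\tfrac12\|h\|^2+z^{\sf T}m+\tfrac12\|Nm\|^2.\tag{4}$$
We bound the last three terms in turn.

*(i) The term $\|h\|^2$.* As the entries of $N$ are filled in, $h$ is a martingale, so $\mathbb E\|h\|^2=\mathbb E\sum_j\ell_j\bar m_j^2$. Since $\bar m_j^2\le m_j^2+\epsilon+\Delta_j^2/\epsilon$,
$$\mathbb E\|h\|^2\le\mathbb E\sum_E\beta_e^2m_j^2+\epsilon\,\mathbb E(a+\|\Delta\|^2).$$

*(ii) The term $z^{\sf T}m$.* Let $\mathbf e_i$ be the $i$-th basis vector. Filling in $N_{ji}$ changes $z$ by $N_{ji}(h_j\mathbf e_i+\bar m_jN^{\sf T}\mathbf e_i)$, where $h$ and $N$ inside the bracket take their previous values. So $z$ is a martingale, $\mathbb E[z^{\sf T}\bar m]=0$, and
$$\mathbb E\|z\|^2\le2\epsilon^3\sum_j\mathbb E\sup h_j^2+2\,\mathbb E\Big[a\max_i\|N^{\sf T}\mathbf e_i\|^2\Big],$$
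with the supremum taken over the window. By Doob's inequality, the first term is at most $8\epsilon^3\mathbb Ea$.

For the second term, use $\mathbb Ee^{s(G_e^2-2)}\le1$ for $0\le s\le1/4$. The resulting supermartingale gives
$$\mathbb P\Big(\max_i\|N^{\sf T}\mathbf e_i\|^2>2\epsilon^3+x\Big)\le n\exp(-n^{2/3}x/4).$$
Integrating over $x\ge\epsilon^3$ yields $\mathbb E\|z\|^2\le C\epsilon^3\mathbb Ea+1/n$. Consequently
$$\mathbb E[z^{\sf T}m]=\mathbb E[z^{\sf T}\Delta]\le C\epsilon\,\mathbb E(\|\Delta\|^2+a)+1.$$

*(iii) The term $\|Nm\|^2$.* For fixed $x,y\in\mathbb R^n$, the variable
$$\exp\Big(\epsilon^{-2}y^{\sf T}Nx-\tfrac12\epsilon^{-4}\sum_E\beta_e^2y_j^2x_i^2\Big)$$
has mean one given $\mathcal F$. Average it over independent $y\sim\mathcal N(0,\epsilon^2I)$ and $x\sim\mathcal N(\bar m,\epsilon I)$. By Jensen's inequality, the logarithm of this average has nonpositive mean.

Bound that logarithm from below by the Gibbs variational principle, with the trial laws $\mathcal N(Nm,\epsilon^2I)$ and $\mathcal N(m,\epsilon I)$. After multiplying by $2\epsilon^2$, we obtain
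$$\mathbb E\|Nm\|^2\le\epsilon\,\mathbb E\|\Delta\|^2+\epsilon^{-2}\,\mathbb E\sum_E\beta_e^2\big((Nm)_j^2+\epsilon^2\big)(m_i^2+\epsilon).$$
By the load bound, the terms containing $(Nm)_j^2$ contribute at most $2\epsilon\,\mathbb E\|Nm\|^2$. Hence
$$\mathbb E\|Nm\|^2\le\mathbb E\sum_E\beta_e^2m_i^2+C\epsilon\,\mathbb E(\|\Delta\|^2+a).$$

Inserting (i)–(iii) into (4) proves the lemma. ∎

**Summing over the run.** Let $m'=\mathbb E[v\mid\mathcal F']=\mathbb E[m\mid\mathcal F']$. Since $\mathcal F'$ contains $\hat m$, we have $\|m'-m\|_\infty\le2n^{-3}$. Also $\mathbb E\|\Delta\|^2=\mathbb E\|m\|^2-\mathbb E\|\bar m\|^2$. The leading term of Lemma 4 therefore cancels in the increment of $\Psi$, and Lemmas 2–4 give
$$\Psi(\mathcal F')-\Psi(\mathcal F^-)\le3\,\mathbb E\sum_E\beta_e^2m_i'^2m_j'^2+C\epsilon\,\mathbb E(\|m'-\bar m\|^2+a)+C\Lambda\epsilon^{30}n.\tag{5}$$
Here we used that $r$, $kn\Lambda/r$ and $(S+n\Lambda)/k$ are all at most $C\Lambda\epsilon^{30}n$.

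Sum (5) over stage $l$, and let $\Psi_l$ be the potential at its end. The posterior means along the records form a martingale in $[-1,1]^n$, so their expected squared increments add up to at most $n$. The last two terms of (5) thus contribute at most $C\Lambda\epsilon n$.

Let $m_i^*$ be the largest value of $|m_i'|$ during the stage. By Doob's $L^4$ inequality and (2), the first term contributes at most
$$\frac32\cdot\frac1{120}\,\mathbb E\sum_i(m_i^*)^4\le\frac1{80}\Big(\frac43\Big)^4\cdot12\,\Psi_l\le\frac12\Psi_l .$$
Hence $\Psi_l\le2\Psi_{l-1}+C\Lambda\epsilon n$. As $\Psi_0=0$, we get $\Psi_L\le C2^L\Lambda\epsilon n$.

The final record determines $\hat v$. Append to it one bit giving the sign of $\hat v^{\sf T}v$, which raises $\Psi$ by at most $\log2$. If $m$ is the resulting posterior mean, then (2) and Hölder's inequality give
$$\mathbb E|\hat v^{\sf T}v|\le\mathbb E\|m\|_1\le n^{3/4}\big(12(\Psi_L+\log2)\big)^{1/4}\le Cn\,(2^L\Lambda\epsilon)^{1/4}.$$
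The two bounds on $L$ complete the proof. ∎

### A.2 Proof of Lemma 1

Choose $d\in\{p-1,p-2\}$ so that $q=(d-n-1)/2$ is an integer. An independent rank-one summand can be absorbed into $M$, so we may assume that $W_0$ has $d$ degrees of freedom. Its density is proportional to $\det(W_0)^qe^{-{\rm tr}W_0/2}$ on positive definite matrices.

**A harmonic polynomial.** Let $A_s$ be an $n\times n$ real symmetric Brownian motion, with $A_1$ distributed as $G$. Let $Z_s$ be an independent $q\times q$ quaternion Hermitian Brownian motion. Its diagonal entries have variance $s$, and each real component of an off-diagonal entry has variance $s/2$.

On functions of the respective eigenvalues $x$ and $y$, the generators are
$$\mathcal L_x=\sum_j\partial_j^2+\sum_{j\ne j'}\frac{\partial_j}{x_j-x_{j'}},\qquad \mathcal L_y=\frac12\sum_l\partial_l^2+\sum_{l\ne l'}\frac{2\,\partial_l}{y_l-y_{l'}} .$$
Let $D=\prod_{j,l}(x_j-y_l)$, which is a polynomial in the matrix entries. With $r_{jl}=1/(x_j-y_l)$, set
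$$U=\sum_j\sum_{l\ne l'}r_{jl}r_{jl'},\qquad V=\sum_l\sum_{j\ne j'}r_{jl}r_{j'l}.$$
Symmetrizing the first-order terms gives $\mathcal L_xD=(U-V/2)D$ and $\mathcal L_yD=(V/2-U)D$. Hence, given $W_0$, the process $D_s=D(W_0+A_s,Z_s)$ is a martingale with $D_0=\det(W_0)^q$. This is a form of the real–quaternion duality of [15].

**A change of measure.** Let $t=\sigma^2p$ and
$$\Gamma=\min_{0\le s\le t}\big[\lambda_{\min}(W_0+A_s)-\lambda_{\max}(Z_s)\big].$$
The martingale vanishes when the two spectra first meet. By optional stopping, $1_{\Gamma>0}D_t/D_0$ is the density of a probability measure $Q$, under which $W_0$ keeps its law.

By Girsanov's theorem, $A$ and $Z$ are Brownian motions with drift under $Q$. The drifts are
$$2\sum_l(W_0+A_s-y_lI)^{-1}\succ0\qquad\text{and}\qquad-\sum_j(x_jI-Z_s)^{-1}\prec0 .$$
Both can only widen the gap between the spectra. The driftless parts have norm at most $C\sqrt{pt}$ throughout $[0,t]$ w.h.p., and $\lambda_{\min}(W_0)/p\to(1-c^{-1/2})^2$ in probability. For small $\sigma_0$, it follows that
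$$Q(\Gamma>g)\to1,\qquad g=\tfrac12p(1-c^{-1/2})^2.\tag{6}$$

**Conditioning on the endpoint.** Change variables from $W_0$ to $M'=W_0+A_t$. The determinant in the Wishart density cancels $D_0$. With respect to Lebesgue measure in $M'$ and the two Wiener measures, $Q$ therefore has density proportional to
$$e^{-{\rm tr}M'/2}D(M',Z_t)\cdot e^{{\rm tr}A_t/2}\,1_{\Gamma>0}.$$
Given $(M',Z)$, the path $A$ thus has law $\tilde P(\,\cdot\mid\Gamma>0)$, where $\tilde P$ is Brownian motion with drift $I_n$. Put $\pi=\tilde P(\Gamma>0)$, a function of $(M',Z)$.

For fixed $(M',Z)$, the gap $\Gamma$ is $\sqrt{2t}$-Lipschitz in the Cameron–Martin norm of $A$. Let $\Phi$ be the normal distribution function. The Gaussian isoperimetric inequality [16] states that the $u$-neighbourhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+u)$.

By (6), we have $\tilde P(\Gamma>g)\ge\pi/2$ with $Q$-probability tending to one. On this event,
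$$\pi\ge\Phi\big(\Phi^{-1}(\pi/2)+g/\sqrt{2t}\big).$$
Now $g/\sqrt{2t}\to\infty$, and $\Phi(x+u)/\Phi(x)$ decreases in $x$ for $u>0$. The display therefore forces $\pi\to1$.

The conditioning thus changes the law of $A$ by $o(1)$ in total variation. Since $W_0=M'-A_t$, the lemma holds with $M=M'-tI_n$. ∎

### A.3 Proof of Theorem 1

Rotate so that $\mu$ lies along the first axis. The first coordinate of $x_i$ is then $v_iw_i$, where the $w_i\sim\mathcal N(\sqrt\rho,1)$ are i.i.d. and independent of $v$. The other coordinates contribute an independent Wishart matrix. By Lemma 1, at a cost of $o(1)$ we may assume
$$W_{ij}=M_{ij}+w_iw_jv_iv_j+\sigma\sqrt p\,G_{ij},$$
with $M,w,v,G$ independent.

Condition on $(M,w)$. The procedure becomes one with the same storage in model (1), with
$$\beta_{ij}=\frac{w_iw_j}{\sigma\sqrt p},\qquad b_i=\frac{w_i^2}{\sigma\sqrt p}.$$
Since $\rho\le\log n$, w.h.p. we have $\max_ib_i\le n^{-1/3}$ and $\sum_iw_i^8\le Cn(1+\rho^4)$. Proposition 1 then applies with $\Lambda=C(1+\lambda)/\sigma^2$. ∎

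### A.4 Proof of Theorem 2

We use three standard norm bounds. The first two hold with probability at least $1-2e^{-m}$ [17, Chapter 4], and the third with probability at least $1-1/n$ [18].

- **(N1)** A matrix with at most $m$ rows and columns, and independent centered entries bounded by $K$, has norm at most $CK\sqrt m$.
- **(N2)** A $p\times m$ standard Gaussian matrix $Z$ satisfies $\|Z^{\sf T}Z-pI\|\le C(\sqrt{pm}+m)$.
- **(N3)** An $n\times n$ symmetric matrix with independent centered entries bounded by $K$, and row sums of variances at most $s^2$, has norm at most $C(s+K\sqrt{\log n})$.

Set $\eta=\sqrt\alpha/10$. Round each evaluated entry at random, without bias, to a neighbouring multiple of $\sqrt p$. Call the result $\hat W_{ij}$.

**Step 1: nearly rank-one matrices.** We obtain $m\times m$ matrices $A_1,\dots,A_T$, read one after another, such that w.h.p.
$$\|A_t-u_tu_{t-1}^{\sf T}\|\le\eta\quad\text{for all }t.\tag{7}$$
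Here each $u_t$ is the label vector of a set of $m$ points, divided by $\sqrt m$.

*Fixed order.* Let $L$ be the largest odd integer below $\eta^2\lambda/C$. Form groups $I_0,\dots,I_L$ of size $m=\lfloor n/(L+1)\rfloor$. Expand $X=\mu v^{\sf T}+Z$ and apply (N1), (N2) and $\|Z_I^{\sf T}\mu\|\le C\sqrt{\rho m}$. W.h.p., all distinct groups $I,I'$ satisfy
$$\Big\|\frac{\hat W_{II'}}{\rho m}-\frac{v_Iv_{I'}^{\sf T}}m\Big\|\le C\big(\sqrt{L/\lambda}+\rho^{-1/2}\big)\le\eta.\tag{8}$$
Follow an Euler circuit of the complete graph on $I_1,\dots,I_L$, ending at $I_1$, and take one more step to $I_0$. The normalized blocks along this walk are disjoint and satisfy (7), with $T=\binom L2+1$.

*Random order.* Take $m=n$ and $T=\lfloor\eta^2\lambda/C\rfloor$. Realize the order by independent uniform time stamps, and split time into $T$ equal intervals. Let $A_t$ be the symmetric matrix with entries $T\hat W_{ij}/(\rho n)$ on the pairs of interval $t$, and zeros elsewhere.

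Given $X$, the entries of $A_t$ are independent up to symmetry. For typical $X$, they are $O(n^{-1/3})$, and their variances sum to at most $CT/\lambda$ in each row. As in (8), the conditional mean of $A_t$ is within $C(\lambda^{-1/2}+\rho^{-1/2})$ of $vv^{\sf T}/n$. So (N3) gives (7), with $u_t=v/\sqrt n$.

In both cases, $T$ exceeds any required function of $\alpha$ once $C_\alpha$ is large.

**Step 2: their product.** Let $P=A_T\cdots A_1$. Let $\mathcal C_t$ be the cone of vectors $x$ whose component orthogonal to $u_t$ has norm at most $2\eta\,u_t^{\sf T}x$. By (7) and $\eta\le0.1$, the matrix $A_t$ maps $\mathcal C_{t-1}$ into $\mathcal C_t$, and multiplies the axial component by at least $0.89$. The same holds for the transposes in reverse order. Hence
$$y=Pu_0\in\mathcal C_T,\qquad z=P^{\sf T}u_T\in\mathcal C_0,\qquad g=u_T^{\sf T}Pu_0\ge0.89^T .$$

The product of the two largest singular values is submultiplicative, so for $P$ it is at most $0.11^T$. For unit vectors $x,x'$, this product bounds the absolute value of the $2\times2$ determinant $g\,x'^{\sf T}Px-(x'^{\sf T}y)(z^{\sf T}x)$. Therefore
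$$\|P-yz^{\sf T}/g\|\le8^{-T}.\tag{9}$$

Choose a uniformly random set $\mathcal J$ of $q=\lceil\max(4^{-T}m,\log n)\rceil$ coordinates. At most $16\eta^2m\le0.16m$ coordinates of $z/g$ are smaller than $1/(2\sqrt m)$ in absolute value. W.h.p. at most half of $\mathcal J$ falls among them, and then
$$\|yz_{\mathcal J}^{\sf T}/g\|\ge0.89^T\sqrt{q/(8m)}\ge3^{-T-1}.\tag{10}$$

**Step 3: multiplying in small storage.** Let $V_0$ consist of the columns of the identity indexed by $\mathcal J$. We compute $V_t\approx A_tV_{t-1}$, storing an integer $x$ in $O(\log(2+|x|))$ bits throughout.

Collect the integers $\hat W_{ij}/\sqrt p$ in a buffer of $4^{-T}n^2+n$ bits. When the buffer fills, or $A_t$ ends, add its contribution to an accumulator for $A_tV_{t-1}$ and empty it. Then round the accumulator at random, without bias, to the grid of spacing $64^{-T}/\sqrt m$.

W.h.p. the whole rounded stream takes $O(n^2)$ bits. There are thus at most $C\min(4^T,n)$ roundings per matrix. By (N1), w.h.p.
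$$\|V_t-A_tV_{t-1}\|\le C\,4^T64^{-T}\le8^{-T}\quad\text{for all }t.\tag{11}$$

It follows that $\|V_t\|\le2^T$. Since $\|A_t\|_F\le1.1\sqrt m$, every intermediate accumulator has Frobenius norm at most $C2^T\sqrt m$. By concavity of the logarithm, it takes $O(T)$ bits per entry. The total storage is
$$O(T4^{-T}n^2+Tn\log n).$$
This is within the stated bounds, because $T$ is of order $\lambda^2$ in the fixed order and of order $\lambda$ in random order. If the storage would overflow, which has probability $o(1)$, the procedure stops with an arbitrary output.

**Step 4: the labels.** By (9) and (11),
$$\|V_T-yz_{\mathcal J}^{\sf T}/g\|\le11\cdot7^{-T}.$$
For large $T$ this is negligible compared with (10). The top left singular vector $\hat u$ of $V_T$ is therefore within $3\eta$ of $\pm u_T$.

In random order, output the signs of $\hat u$. At most $9\eta^2n\le\alpha n$ of them are wrong, up to a global sign.

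In the fixed order, store $\hat u$ to precision $n^{-2}$. For each $l\ge2$, read the unused block $\hat W_{I_lI_0}$ row by row, and label $I_l$ by the signs of $\hat W_{I_lI_0}\hat u/(\rho m)$. By (8), this vector is within $5\eta$ of $\pm v_{I_l}/\sqrt m$, with the same sign for all $l$. Label the remaining points arbitrarily. The misclassification rate is at most
$$25\eta^2+\frac2{L+1}+o(1)\le\alpha .\qquad∎$$
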